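# HOW MANY CLASSES DOES ROBUST FEATURE SELECTION SERVE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature selection model of An, Dong and Qin minimizes an $\ell_{2,1}$-loss plus an $\ell_{2,1}$-regularizer over matrices with at most $K$ nonzero rows. We ask how many *columns* of a solution are nonzero, that is, for how many of the $c$ classes the selected features are used. We answer this for $m$ instances in classes of equal size and $n$ independent Gaussian features, in the limit $K\log(n/K)/m\to\alpha$. With the squared loss, all columns have the same limiting norm. With the $\ell_{2,1}$-loss, the symmetry between the classes breaks. The number of nonvanishing columns is of order $\min\{c,1+\alpha\}$, and it is exactly one when $\alpha$ is below an absolute constant. As $c\to\infty$, a second column appears at $\alpha=\log\frac{1+\sqrt5}{2}$. For $1\ll\alpha\ll c$, the number of columns is asymptotic to an explicit constant, about $2.50$, times $\alpha$.

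**Keywords.** Feature selection; $\ell_{2,0}$-norm constraint; $\ell_{2,1}$-loss; Symmetry breaking; Gaussian scale mixture.

## 1. INTRODUCTION

Sparsity-based methods for multiclass feature selection regress the class labels on the data and ask the coefficient matrix to have few nonzero rows. Each row belongs to a feature and each column to a class, so the classes are meant to share the selected features. To limit the influence of outliers, Nie et al. [1] replaced the squared loss by the $\ell_{2,1}$-loss, and Cai et al. [2] used this loss with an $\ell_{2,0}$-constraint. An, Dong and Qin [3] combined the two models and gave an exact penalty reformulation. Exact penalties of this kind are studied further in [4, 5].

These results concern how to find a solution. We ask whether a solution actually uses its features for all the classes. We study the question on data that favor no class: the classes have equal size and the features are independent Gaussian noise. This is the null model against which the fit of a selected set of features should be judged.

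Earlier work on such data measures how well noise can be fitted. Fan and Zhou [6] found the distribution of the best spurious fit for small sparsity levels, including for the absolute loss. Venkataramanan, Sarkar and Tatikonda [7] showed that a greedy choice of Gaussian features attains the Gaussian distortion-rate function for the squared loss. Exceptional projections of Gaussian data are studied in [8, 9, 10]. Unequal treatment of classes or outputs is known to arise from unequal class sizes [11] and from a rank constraint [12]. Neither cause is present here, since the classes are balanced and $K$ is much larger than $c$. To our knowledge, it has not been observed that the loss alone can produce this effect.

**Paper's Contributions:**

- We prove that the columns of every solution are asymptotically orthogonal (Theorem 4.1).
- For all $c\ge2$ and $\alpha>0$, we prove that the number $N$ of nonvanishing columns satisfies $c(1-e^{-\alpha/c})\le N\le1+C\alpha$, with an absolute constant $C$ (Theorem 5.3). In particular, for small $\alpha$, all $K$ features serve a single class. With the squared loss, $N=c$ for every $\alpha$.
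- For many classes we determine $N$, including the golden ratio threshold and the sharp linear growth rate (Theorems 5.1 and 5.2).

**Notation:** As in [3], $X=[x_1,\dots,x_m]\in\mathbb R^{n\times m}$ is the data matrix. The label $y_i$ is the unit vector $e_j\in\mathbb R^c$ when $x_i$ lies in class $j$. A matrix $W\in\mathbb R^{n\times c}$ has rows $w^i$ and columns $w_j$. We write $\|\cdot\|$ for the Euclidean norm, $\|W\|_{2,1}=\sum_i\|w^i\|$, and $\|W\|_{2,0}$ for the number of nonzero rows. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $\varphi=(1+\sqrt5)/2$. "With high probability" means with probability tending to one.

**Paper's organization:** Section 2 states the model and an associated variational problem. Section 3 reduces the first to the second. Section 4 proves orthogonality and derives optimality conditions. Section 5 counts the classes that are served.

## 2. PROBLEM FORMULATIONS

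For $p\in\{1,2\}$ and $\gamma\ge0$, consider
$$\min_W\ \sum_{i=1}^m\|W^\top x_i-y_i\|^p+\gamma\|W\|_{2,1}\quad\text{subject to}\quad\|W\|_{2,0}\le K.\tag{2.1}$$
The case $p=1$ is the model of [3]. The case $p=2$ is included for comparison.

Each of the $c\ge2$ classes has $m/c$ instances, and the entries of $X$ are independent standard normal variables. With $c$ fixed, we let $m\to\infty$ so that
$$K\to\infty,\qquad \frac nK\to\infty,\qquad\frac{K\log(n/K)}m\to\alpha\in(0,\infty),\qquad\frac{\gamma\sqrt K}m\to0.\tag{2.2}$$
Then $K=o(m)$, and any fixed $\gamma$ is allowed. Limits in $c$ or $\alpha$ are always taken after the limit in $m$.

For a positive semidefinite $c\times c$ matrix $\Sigma$ and $Z\sim\mathcal N(0,\Sigma)$, define
$$\Lambda(\Sigma,\beta):=\frac1c\sum_{j=1}^c\log\mathbb E\,e^{-\beta\|Z-e_j\|^p},\qquad\mathscr E(\Sigma):=\sup_{\beta>0}\frac{-\Lambda(\Sigma,\beta)-\alpha}\beta.$$
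In information theory, $\mathscr E(\Sigma)$ is the distortion of a random Gaussian codebook of rate $\alpha$; see [13].

The function $\mathscr E$ is lower semicontinuous. Projecting $Z$ onto a leading eigenvector of $\Sigma\ne0$ and bounding the density gives
$$-\Lambda(\Sigma,1)\ge\tfrac12\log\lambda_{\max}(\Sigma).\tag{2.3}$$
Hence $\mathscr E$ attains its minimum $V$ on a nonempty compact set $\mathscr M=\mathscr M(c,\alpha)$.

**Definition 2.1.** A matrix $\Sigma\in\mathscr M$ *serves* class $j$ if $\Sigma_{jj}>0$. The number of classes it serves is $N(\Sigma)$.

**Lemma 2.1.** *For $\Sigma\ne0$, the supremum defining $\mathscr E(\Sigma)$ is attained at a unique $\beta=\beta(\Sigma)$. Let $P_j$ have density proportional to $e^{-\beta\|z-e_j\|^p}$ with respect to $\mathcal N(0,\Sigma)$, and let $\mathbb E_j$ be its expectation. Then*
$$\mathscr E(\Sigma)=-\partial_\beta\Lambda=\frac1c\sum_j\mathbb E_j\|Z-e_j\|^p,\qquad\alpha=\frac1c\sum_jD(P_j\|\mathcal N(0,\Sigma)).\tag{2.4}$$

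*Proof.* For any $\beta>0$, the average relative entropy of the tilted laws is $\Delta(\beta)=\beta\partial_\beta\Lambda-\Lambda$. The function being maximized has derivative $(\alpha-\Delta(\beta))/\beta^2$. We have $\Delta(0+)=0$ and $\Delta'=\beta\partial_\beta^2\Lambda>0$.

As $\beta\to\infty$, the law $P_j$ concentrates where $\|Z-e_j\|$ is near its essential infimum. This variable has no atoms under $\mathcal N(0,\Sigma)$, so $\Delta(\beta)\to\infty$. Thus $\Delta(\beta)=\alpha$ has a unique root, which gives (2.4). □

We next bound $V$ from above. For $k$ in some set of classes, choose $\theta_k\in(0,1]$ and $a_k>0$ with $\sum_ka_k\le2\alpha$, and put $v_k=\theta_k^2/(c(e^{a_k}-1))$. For the other classes put $\theta_k=v_k=0$. The laws $Q_j=\mathcal N(\theta_je_j,\operatorname{diag}v)$ have average relative entropy $\frac12\sum_ka_k$ with respect to $\mathcal N(0,\operatorname{diag}(v_k+\theta_k^2/c))$. The Gibbs inequality $-\log\mathbb E_Pe^{-f}\le\mathbb E_Qf+D(Q\|P)$ therefore yields
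$$V\le\frac1c\sum_j\Big((1-\theta_j)^2+\sum_kv_k\Big)^{p/2}.\tag{2.5}$$
Taking $a_k=2\alpha/c$ and $\theta_k=1-e^{-2\alpha/c}$ for all $k$ gives
$$V\le e^{-p\alpha/c}<1=\mathscr E(0).\tag{2.6}$$
In particular, $0\notin\mathscr M$.

For the squared loss, the variational problem is solved by the classical reverse water-filling computation [14].

**Proposition 2.1.** *If $p=2$, then $\mathscr M=\{c^{-1}(1-e^{-2\alpha/c})I\}$.*

*Proof.* Put $\delta=e^{-2\alpha/c}$ and $\beta=c/(2\delta)$. Let $d_k$ be the eigenvalues of $(I+2\beta\Sigma)^{-1}$. Gaussian integration gives
$$\mathscr E(\Sigma)\ge\frac{-\Lambda(\Sigma,\beta)-\alpha}{\beta}=\frac1c\sum_k\big(d_k-\delta\log(d_k/\delta)\big)\ge\delta.$$
The last inequality is strict unless every $d_k$ equals $\delta$. Now use (2.6). □

## 3. REDUCTION TO THE VARIATIONAL PROBLEM

This section is preparatory and assembles known methods. The lower bound is a union bound. The upper bound applies the pool-by-pool selection of [7] to a discrete form of the Boué–Dupuis control problem [15]. Related control problems appear in [9, 10].

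**Proposition 3.1.** *Under (2.2), problem (2.1) has a solution with high probability, and its optimal value divided by $m$ tends to $V$ in probability. Moreover, $\operatorname{dist}(\overline W^\top\overline W,\mathscr M)\to0$ in probability, uniformly over its solutions $\overline W$.*

*Proof.* Put $\mathscr L(W)=\frac1m\sum_i\|W^\top x_i-y_i\|^p$.

*Step 1: lower bound.* There are at most $e^{(\alpha+o(1))m}$ sets of $K$ rows. A standard Gaussian $K\times m$ matrix has operator norm above $\sqrt m+\sqrt K+t$ with probability at most $e^{-t^2/2}$ [16]. Hence, with high probability,
$$\|X^\top W\|_F\le(2+2\sqrt\alpha)\sqrt m\,\|W\|_F\quad\text{for all feasible }W.\tag{3.1}$$

Fix $R,\beta,\varepsilon>0$. For each fixed $W$ we have $\mathbb Ee^{-\beta m\mathscr L(W)}=e^{m\Lambda(W^\top W,\beta)}$. By Markov's inequality, the bound
$$\mathscr L(W)\ge\frac{-\Lambda(W^\top W,\beta)-\alpha}\beta-\varepsilon\tag{3.2}$$
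fails with probability at most $e^{-(\alpha+\beta\varepsilon)m}$.

On each set of $K$ rows, take a $\delta$-net of the ball $\|W\|_F\le R$ with at most $(1+2R/\delta)^{Kc}=e^{o(m)}$ points. By (3.1), $\mathscr L$ is Lipschitz on these balls with a constant independent of $m$. Also, $\Lambda(\cdot,\beta)$ is uniformly continuous on bounded sets. A union bound with $\varepsilon/2$ and small $\delta$ shows that, with high probability, (3.2) holds for all feasible $W$ with $\|W\|_F\le R$.

By (2.3), we can choose $R$ so that (3.2), with $\beta=\varepsilon=1$, gives $\mathscr L(W)>1$ whenever $\|W\|_F=R$. Since $\mathscr L$ is convex and $\mathscr L(0)=1$, solutions exist and lie in this ball.

Let $U$ be an open neighborhood of $\mathscr M$. Each $\Sigma\notin U$ has some $\beta$ with $(-\Lambda(\Sigma,\beta)-\alpha)/\beta>V$. By compactness, finitely many values of $\beta$ suffice for all such $\Sigma$ with trace at most $R^2$. Thus there is $\varepsilon_U>0$ such that, with high probability, $\mathscr L(W)\ge V+\varepsilon_U$ for all feasible $W$ in the ball with $W^\top W\notin U$. The same argument gives $\mathscr L(W)\ge V-\varepsilon$ for all feasible $W$.

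It remains to construct feasible matrices whose objective value divided by $m$ is arbitrarily close to $V$.

*Step 2: a control problem.* Fix $\Sigma\in\mathscr M$, $\beta=\beta(\Sigma)$ and $\varepsilon>0$. If $p=2$, let $f=\|\cdot\|^2$. If $p=1$, let $f\ge0$ be a Nesterov smoothing [17] of the norm with $f\le\|\cdot\|\le f+\varepsilon/(2\beta)$. In both cases $\beta f$ is convex with an $M$-Lipschitz gradient for some $M$.

By splitting each term of a spectral decomposition into many equal parts, write
$$\Sigma=\sum_{l=1}^Ld_ld_l^\top\quad\text{with}\quad M^2\sum_l\|d_l\|^4\le\varepsilon.$$
Let $J$ be a uniformly random class, and let $g,g_1,\dots,g_L$ be independent standard normal variables. Given $J$, define
$$\Phi_L(z)=\beta f(z-e_J),\qquad\Phi_{l-1}(z)=-\log\mathbb E_g\,e^{-\Phi_l(z+gd_l)}.$$
Each $\Phi_l$ is convex, because marginals of log-concave functions are log-concave [18]. Each $\Phi_l-\frac M2\|\cdot\|^2$ is concave, by Hölder's inequality.

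Starting from $z_0=0$, put
$$\phi_l(u)=\Phi_l(z_{l-1}+ud_l),\qquad u_l=\operatorname*{argmin}_u\Big\{\phi_l(u)+\frac{u^2}2\Big\},\qquad z_l=z_{l-1}+(g_l+u_l)d_l.$$
Then $u_l$ is a function of $J,g_1,\dots,g_{l-1}$. All its moments are finite, since $u_l^2\le2\Phi_l(z_{l-1})$.

As $\phi_l'(u_l)=-u_l$, the function $\chi(g)=\phi_l(u_l+g)-\phi_l(u_l)+u_lg$ lies between $0$ and $M\|d_l\|^2g^2/2$. Shifting the Gaussian integral that defines $\Phi_{l-1}$, we obtain
$$\mathbb E_g\phi_l(u_l+g)+\frac{u_l^2}2-\Phi_{l-1}(z_{l-1})=\mathbb E_g\chi+\log\mathbb E_ge^{-\chi}\le\frac12\mathbb E_g\chi^2\le\frac38M^2\|d_l\|^4.$$
Put $A=\frac12\sum_l\mathbb Eu_l^2$ and $B=\mathbb E\|z_L-e_J\|^p$. Summing over $l$ gives
$$\beta B+A\le-\Lambda(\Sigma,\beta)+\varepsilon.$$

Given $J$, the vector $z_L$ has law $\mathcal N(0,\Sigma)$ under the density $\exp(-\sum_l(u_lg_l+u_l^2/2))$. Jensen's inequality therefore gives $\beta'B+A\ge-\Lambda(\Sigma,\beta')$ for every $\beta'>0$. Take $\beta'=\beta$ and $\beta'=\beta\pm\sqrt\varepsilon$, and use (2.4). It follows that $B\to V$ and $A\to\alpha$ as $\varepsilon\to0$.

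Multiplying the random variables $u_l$ by $1-\delta$ moves $z_L$ by at most $\delta\sqrt{2A\operatorname{tr}\Sigma}$ in $L^2$. We may therefore arrange that $A<\alpha$, with $B$ as close to $V$ as desired.

*Step 3: selection of features.* Split the features into $L$ pools of size $n'=\lfloor n/L\rfloor$. Put $A_l=\frac12\mathbb Eu_l^2$ and $K_l=1+\lfloor KA_l/\alpha\rfloor$. Eventually $\sum_lK_l\le K$.

We construct independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_L\in\mathbb R^m$. Given the first $l-1$ of them, evaluate $u_l$ at each instance to obtain $\mathbf u_l\in\mathbb R^m$. Let $\mathbf v$ be the unit vector in its direction, or any fixed unit vector if $\mathbf u_l=0$. In pool $l$, select the $K_l$ features with the largest inner products with $\mathbf v$, and set their rows of $W$ equal to $d_l/\sqrt{K_l}$.

The selection does not involve the components orthogonal to $\mathbf v$. Hence the sum of the selected features, divided by $\sqrt{K_l}$, can be written as
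$$\mathbf g_l+\big(\sqrt{K_l}\,\xi_l-\zeta_l\big)\mathbf v.$$
Here $\xi_l$ is the mean of the selected inner products, $\zeta_l$ is an auxiliary standard normal variable, and $\mathbf g_l$ is standard Gaussian and independent of the past.

The mean of the $k$ largest of $n'$ independent standard normal variables is $(1+o_P(1))\sqrt{2\log(n'/k)}$ when $n'/k\to\infty$. Since (2.2) implies $\log n=o(m)$, we get $K_l\xi_l^2/m\to2A_l$, also when $A_l=0$. The law of large numbers gives $\|\mathbf u_l\|^2/m\to2A_l$. Thus the displayed vector is within $o_P(\sqrt m)$ of $\mathbf g_l+\mathbf u_l$.

Another application of the law of large numbers gives $\mathscr L(W)\to B$ in probability. Finally, $\gamma\|W\|_{2,1}\le\gamma\sqrt{K\operatorname{tr}\Sigma}=o(m)$. □

**Remark 3.1.** The diagonal entries of $\overline W^\top\overline W$ are the squared column norms. If $\overline w_j\to0$, then (3.1) shows that the scores $\overline w_j^\top x_i$ tend to zero in mean square. On average, an unserved class is therefore fitted no better than by $W=0$.

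## 4. ORTHOGONALITY AND OPTIMALITY CONDITIONS

From now on, $p=1$. Our main tool is the representation of $e^{-\beta r}$ as a Gaussian scale mixture [19]:
$$e^{-\beta r}=\int_0^\infty e^{-tr^2/2}\,d\pi_\beta(t),\qquad r\ge0,$$
where $\pi_\beta$ is the law of $\beta^2/\zeta^2$ for a standard normal $\zeta$.

Let $\Sigma$ have eigenvalues $s_k$ and orthonormal eigenvectors $o_k$. For $\sigma\ge0$, put
$$\tau_\sigma:=\frac t{1+t\sigma},\qquad d\nu(t):=\prod_k(1+ts_k)^{-1/2}\,d\pi_\beta(t).$$
Gaussian integration gives
$$\mathbb Ee^{-\beta\|Z-y\|}=\int\exp\Big(-\frac12\sum_k\langle y,o_k\rangle^2\tau_{s_k}\Big)\,d\nu.\tag{4.1}$$

**Theorem 4.1.** *Every $\Sigma\in\mathscr M$ is diagonal.*

*Proof.* By (4.1) and Hölder's inequality,
$$\log\mathbb Ee^{-\beta\|Z-e_j\|}\le\sum_k\langle e_j,o_k\rangle^2\log\int e^{-\tau_{s_k}/2}\,d\nu.$$
The functions $e^{-\tau_\sigma/2}$ for distinct $\sigma$ are not proportional. Hence the inequality is strict unless $e_j$ is an eigenvector of $\Sigma$.

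Suppose that $\Sigma$ is not diagonal. Summing over $j$ gives $\Lambda(\Sigma,\beta)<\Lambda(\operatorname{diag}s,\beta)$ for every $\beta$. At $\beta=\beta(\operatorname{diag}s)$, this yields $\mathscr E(\Sigma)>\mathscr E(\operatorname{diag}s)$, a contradiction. □

Fix $\Sigma=\operatorname{diag}s\in\mathscr M$, and put $\beta=\beta(\Sigma)$ and $T=\operatorname{tr}\Sigma$. Let $\langle\cdot\rangle_\sigma$ denote expectation under the probability measure proportional to $e^{-\tau_\sigma/2}d\nu$. Differentiating (4.1) gives, for $s_k>0$,
$$\frac{\partial\Lambda}{\partial s_k}=\frac{q(s_k)}{2c},\qquad\text{where}\quad q(\sigma):=\langle\tau_\sigma^2\rangle_\sigma-\sum_j\langle\tau_\sigma\rangle_{s_j}.\tag{4.2}$$

The mixture also describes the law $P_j$. Draw $t$ according to $\langle\cdot\rangle_{s_j}$, and set
$$Z=s_j\tau_{s_j}e_j+\eta,\qquad\eta\sim\mathcal N\Big(0,\operatorname{diag}\frac{s_k}{1+ts_k}\Big).$$
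Since $0\le s_j\tau_{s_j}\le1$ and the covariance of $\eta$ is at most $\Sigma$, we have
$$\|Z-e_j\|\le1+\|\eta\|,\qquad\mathbb E_j\|\eta\|^2\le T,\qquad\mathbb E_j\big[\eta_k^2\|\eta\|\big]\le2s_k\sqrt T.\tag{4.3}$$
Also, $\mathbb E_jZ_k=0$ for $k\ne j$.

The Brascamp–Lieb inequality [20] says that a law with a log-concave density relative to $\mathcal N(0,\Sigma)$ has covariance at most $\Sigma$. Thus
$$\operatorname{Var}_jZ_k\le s_k\quad\text{for all }j,k.\tag{4.4}$$

For each served class $k$, define
$$\theta_k:=\mathbb E_kZ_k,\qquad b_k:=\beta s_k,\qquad r_k:=\frac{\theta_k^2}{cs_k},\qquad a_k:=-\log(1-r_k).$$
Set all four numbers to zero for unserved classes. One can think of $a_k$ as the part of the budget $2\alpha$ spent on class $k$.

**Proposition 4.1.** *Let $k$ range over the served classes.*

(i) *We have $q(s_k)=0$, $0<\theta_k\le\min\{1,b_k\}$, $0<r_k<1$, and $\sum_ka_k\le2\alpha$.*

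(ii) *With $\omega:=(1-1/c)(1-2\sqrt T)$,*
$$\frac{\omega b_k}{1+b_k}\le r_k\le\frac{\beta b_k}c,\qquad\frac\beta c=\frac{b_kr_k}{\theta_k^2}.\tag{4.5}$$

(iii) *Along any sequence of triples $(c,\alpha,\Sigma)$ with $\Sigma\in\mathscr M(c,\alpha)$ and $\alpha/c\to0$, we have $T=O(\alpha/c)$ and*
$$c(1-V)\le\sum_k\Big(\theta_k-\frac{\theta_k^2}{2(e^{a_k}-1)}\Big)+O\Big(\frac\alpha c+\frac{\alpha^{3/2}}{\sqrt c}\Big).\tag{4.6}$$

*Proof.* (i) By the implicit function theorem, $\beta(\operatorname{diag}s)$ is smooth in the positive entries of $s$. Minimality therefore gives $\partial\Lambda/\partial s_k=0$, that is, $q(s_k)=0$.

Computing this derivative from the Gaussian density instead gives $s_k=\frac1c\sum_j\mathbb E_jZ_k^2$. Hence
$$\frac1c\sum_j\operatorname{Var}_jZ_k=(1-r_k)s_k,\tag{4.7}$$
and $r_k<1$. Differentiating (4.1) at $y=e_j$ in the direction $e_j$ gives, for every $j$,
$$\langle\tau_{s_j}\rangle_{s_j}=\beta\,\mathbb E_j\frac{1-Z_j}{\|Z-e_j\|}\le\beta.\tag{4.8}$$
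Since $\theta_k=s_k\langle\tau_{s_k}\rangle_{s_k}$, we get $0<\theta_k\le\min\{1,b_k\}$.

Independent Gaussian coordinates maximize entropy for given variances. Therefore
$$D(P_j\|\mathcal N(0,\Sigma))\ge\frac12\sum_k\Big(\frac{\mathbb E_jZ_k^2}{s_k}-1-\log\frac{\operatorname{Var}_jZ_k}{s_k}\Big).$$
Average over $j$, and use (2.4), (4.7) and the concavity of the logarithm. This gives $\sum_ka_k\le2\alpha$.

(ii) For $j\ne k$, integration by parts in $z_k$ gives
$$s_k=\mathbb E_j\Big[Z_k^2\Big(1+\frac{b_k}{\|Z-e_j\|}\Big)\Big].$$
Here $Z_k=\eta_k$ and $\|Z-e_j\|^{-1}\ge1-\|\eta\|$. By (4.3),
$$(1+b_k)\operatorname{Var}_jZ_k\le s_k(1+2b_k\sqrt T).$$
Insert this into (4.7), using (4.4) for $j=k$. This proves the first inequality in (4.5). The second follows from $\theta_k\le b_k$, and the identity follows from the definitions.

(iii) Let $\overline{\mathbb E}=\frac1c\sum_j\mathbb E_j$. Under $P_j$, write $Z^\perp=Z-Z_je_j$. Put
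$$\Theta=\frac1c\sum_k\theta_k,\qquad Q=\overline{\mathbb E}\|Z^\perp\|^2\le T.$$
We have $\|Z^\perp\|^2\le2\|Z-e_j\|\big(\|Z-e_j\|-1+Z_j\big)$. Together with (2.4) and (4.3), this implies
$$0<1-V\le\Theta-\frac12\overline{\mathbb E}\frac{\|Z^\perp\|^2}{1+\|\eta\|}.\tag{4.9}$$
Since $\theta_k=\sqrt{cr_ks_k}$ and $\sum_kr_k\le2\alpha$, we have $\Theta\le\sqrt{2\alpha T/c}$. By (4.4), (4.7) and $r_ks_k\le\theta_k/c$,
$$Q\ge\sum_k(1-r_k)s_k-\frac Tc\ge\frac T2-\Theta.\tag{4.10}$$

If $T>32\alpha/c$, then $Q\ge T/4$. By the Cauchy–Schwarz inequality and (4.3), the expectation in (4.9) is at least $Q^2/(Q+2T^{3/2})$. Hence in this case
$$\frac{\sqrt T}{1+2\sqrt T}\le32\sqrt{2\alpha/c}.$$
In either case, $T=O(\alpha/c)$.

The expectation in (4.9) is also at least $Q-2T^{3/2}$. Now (4.6) follows from the first inequality in (4.10) and the identity $c(1-r_k)s_k=\theta_k^2/(e^{a_k}-1)$. □

The next result says that a minimizer does not divide a small budget between two classes.

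**Proposition 4.2.** *Consider a sequence of triples $(c,\alpha,\Sigma)$ with $\Sigma\in\mathscr M(c,\alpha)$, $\alpha$ bounded and $\alpha/c\to0$. There cannot be two served classes whose values $a_k$ both tend to zero.*

*Proof.* Suppose there are two such classes, and let $\sigma_1\ge\sigma_2>0$ be their entries in $\Sigma$. After passing to a subsequence, either $c$ is constant and $\alpha\to0$, or $c\to\infty$. In both cases $T\to0$ and $r_k/\omega$ stays bounded away from $1$. Thus (4.5) gives $b_k=O(a_k)$ uniformly in $k$. In particular,
$$\sum_kb_k=O(1),\qquad\beta\sigma_1\to0.$$

*Step 1: $\beta$ is of order $c$.* Applying (4.5) to one of the two classes gives $\beta\ge(1-o(1))(c-1)$.

For the upper bound, let $s_k$ be the largest entry of $\Sigma$. Then $\tau_{s_k}\le\tau_{s_j}$ for all $j$. From $q(s_k)=0$ and (4.8) we get
$$\langle\tau_{s_k}\rangle_{s_k}^2\le\langle\tau_{s_k}^2\rangle_{s_k}\le c\beta.$$
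By (4.4), $\mathbb E_k\|Z-\theta_ke_k\|^2\le T\to0$. If $\theta_k\le1/2$, then (4.8) gives $\langle\tau_{s_k}\rangle_{s_k}=(1-o(1))\beta$, so $\beta\le(1+o(1))c$. If $\theta_k>1/2$, then (4.5) gives $\beta/c\le4b_k=O(1)$.

*Step 2: eventually $q'>0$ on $(0,\sigma_1]$.* From (4.2),
$$q'(\sigma)=\underbrace{\tfrac12\big(\langle\tau_\sigma^4\rangle_\sigma-\langle\tau_\sigma^2\rangle_\sigma^2\big)-2\langle\tau_\sigma^3\rangle_\sigma}_{=:G}+\sum_j\langle\tau_\sigma^2\rangle_{s_j}.$$
It suffices to check positivity along an arbitrary sequence $\sigma\in(0,\sigma_1]$, and we may pass to further subsequences.

Suppose first that $c$ is constant. Then $s\to0$, and we may assume $\beta\to\beta_0\in(0,\infty)$. The function $\tau^le^{-\tau/2}$ is bounded. Writing $t=\beta^2/\zeta^2$ and using dominated convergence, we obtain
$$\langle\tau_\sigma^l\rangle_\sigma\to e^{\beta_0}\Big(-\frac d{dw}\Big)^le^{-\beta_0\sqrt{2w}}\Big|_{w=1/2}.$$
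For $l=2,3,4$, these limits are
$$\beta_0^2+\beta_0,\qquad\beta_0^3+3\beta_0^2+3\beta_0,\qquad\beta_0^4+6\beta_0^3+15\beta_0^2+15\beta_0.$$
Hence $G\to\beta_0^2+\frac32\beta_0>0$, and $q'(\sigma)>0$ eventually.

Suppose now that $c\to\infty$, so that $\beta\to\infty$. Put $b=\beta\sigma$, which tends to zero. Under $\langle\cdot\rangle_\sigma$, the variable $w=\beta/\tau_\sigma=\beta/t+b$ has density on $(b,\infty)$ proportional to
$$F(w)\exp\Big(-\frac{\beta(w-1)^2}{2w}\Big),\qquad F(w)=(w-b)^{-1/2}\prod_k\Big(1+\frac{b_k}{w-b}\Big)^{-1/2}.$$
Since $\sum_kb_k=O(1)$, the function $\log F$ is uniformly bounded and uniformly Lipschitz on $[1/2,2]$. Everywhere, $F(w)\le(w-b)^{-1/2}$. The complement of $[1/2,2]$ therefore contributes an exponentially small amount to each moment of $w$ and of $1/w$.

Laplace's method now shows that $\sqrt\beta(w-1)$ tends to a standard normal variable, with convergence of moments. Consequently,
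$$\langle\tau_\sigma^3\rangle_\sigma=(1+o(1))\beta^3,\qquad\langle\tau_\sigma^4\rangle_\sigma-\langle\tau_\sigma^2\rangle_\sigma^2=(4+o(1))\beta^3,$$
and $G=o(\beta^3)$.

At least half of the classes $j$ have $b_j=O(1/c)$. For these, the same calculation gives $t/\beta\to1$ in probability under $\langle\cdot\rangle_{s_j}$, uniformly in $j$. Thus
$$\sum_j\langle\tau_\sigma^2\rangle_{s_j}\ge\big(\tfrac12-o(1)\big)c\beta^2.$$
Since $\beta=O(c)$, again $q'(\sigma)>0$ eventually.

*Step 3: an improving perturbation.* Fix a sufficiently late member of the sequence. Since $q(\sigma_1)=q(\sigma_2)=0$, Step 2 forces $\sigma_1=\sigma_2$. Let $\Sigma_\varepsilon$ be obtained by replacing these two entries by $\sigma_1+\varepsilon$ and $\sigma_1-\varepsilon$. By (4.2),
$$\frac d{d\varepsilon}\Lambda(\Sigma_\varepsilon,\beta')=\frac{q(\sigma_1+\varepsilon)-q(\sigma_1-\varepsilon)}{2c},$$
where $q$ is now formed from $(\Sigma_\varepsilon,\beta')$. By continuity of $q'$, this derivative is positive for all small $\varepsilon>0$ and all $\beta'$ near $\beta$.

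As $\beta(\Sigma_\varepsilon)\to\beta$, we may take $\beta'=\beta(\Sigma_\varepsilon)$ and obtain
$$\mathscr E(\Sigma_\varepsilon)=\frac{-\Lambda(\Sigma_\varepsilon,\beta')-\alpha}{\beta'}<\frac{-\Lambda(\Sigma,\beta')-\alpha}{\beta'}\le\mathscr E(\Sigma).$$
This contradicts minimality. □

## 5. THE NUMBER OF SERVED CLASSES

Inequality (4.6) suggests measuring the gain from spending $a$ on one class by
$$h(a):=\max_{0\le\theta\le1}\Big\{\theta-\frac{\theta^2}{2(e^a-1)}\Big\}=\begin{cases}\dfrac{e^a-1}2,&0<a\le\log2,\\[2mm]1-\dfrac1{2(e^a-1)},&a\ge\log2,\end{cases}$$
with $h(0)=0$. The maximum is attained only at $\theta(a):=\min\{1,e^a-1\}$.

The function $h$ is increasing and continuously differentiable. It is strictly convex on $[0,\log2]$ and strictly concave on $[\log2,\infty)$. Moreover, $h'(0)=1/2$, and $h'>1/2$ exactly on $(0,2\log\varphi)$.

Consider the allocation problem
$$H(\alpha):=\sup\Big\{\sum_{k=1}^\infty h(a_k)\ \Big|\ a_k\ge0,\ \sum_ka_k\le2\alpha\Big\}.\tag{5.1}$$
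We list the entries of an allocation in decreasing order.

**Lemma 5.1.** (i) *Every maximizing sequence of (5.1) has a subsequence converging entrywise to a solution.*

(ii) *A solution has at most $1+2\alpha/\log2$ positive entries. It has exactly one if $\alpha<\log\varphi$, and at least two if $\alpha>\log\varphi$.*

(iii) *If $\alpha\notin\{\log\varphi,2\log\varphi\}$, then the positive entries of a solution lie in $(0,2\log\varphi)$.*

*Proof.* (i) Pass to an entrywise limit $\bar a$. Since $a_k\le2\alpha/k$ and $h(a)=a/2+O(a^2)$,
$$H(\alpha)\le\sum_kh(\bar a_k)+\frac12\Big(2\alpha-\sum_k\bar a_k\Big).$$
Suppose the quantity in parentheses is positive. Divide it into finitely many new entries in $(0,\log2]$. Since $h(a)>a/2$ on this interval, the resulting allocation has value above $H(\alpha)$. This is impossible, so $\bar a$ is a solution.

(ii) A solution uses the whole budget. Its positive entries have a common slope $h'(a_k)\ge h'(0)$, so they are at most $2\log\varphi$. Hence there are at least two of them if $\alpha>\log\varphi$. By strict convexity, at most one entry lies in $(0,\log2)$, which gives the upper bound.

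Let $\alpha<\log\varphi$, and suppose there is more than one positive entry. Since $\varphi<2$, there are exactly two, with $a_1\ge\log2>a_2$. Put $\lambda=e^{a_1}-1$, so that $\lambda<\varphi$. Equality of the slopes reads $e^{a_2}=(1+\lambda)/\lambda^2$. Thus
$$e^{2\alpha}=(1+1/\lambda)^2>(1+1/\varphi)^2=\varphi^2,$$
a contradiction.

(iii) If one entry equals $2\log\varphi$, the common slope is $1/2$ and all positive entries equal $2\log\varphi$. Let $l$ be their number, so that $\alpha=l\log\varphi$. Move $\varepsilon/l$ from each of them to one new entry. Since $h''(0)=1/2$ and $h''(2\log\varphi)=-\sqrt5/2$, the value changes by
$$\frac{\varepsilon^2}4\Big(1-\frac{\sqrt5}l\Big)+O(\varepsilon^3).$$
Therefore $l\le2$. □

**Lemma 5.2.** *Let $c\to\infty$ and $\alpha/c\to0$, with $\alpha$ bounded away from zero, and let $\Sigma\in\mathscr M(c,\alpha)$.*

(i) *We have $c(1-V)=H(\alpha)+o(\alpha)$ and, summing over the served classes,*
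$$\sum_k\Big(\theta_k-\frac{\theta_k^2}{2(e^{a_k}-1)}\Big)\ge H(\alpha)-o(\alpha).\tag{5.2}$$

(ii) *Suppose some class satisfies $(a_k,\theta_k)\to(\bar a,\theta(\bar a))$ with $0<\bar a<2\log\varphi$. Then the values $a_j$ of all served classes are uniformly bounded away from zero.*

*Proof.* (i) Take a solution $(\bar a_k)$ of (5.1). It has $l=O(\alpha)$ positive entries, so eventually $l\le c$. Use it in (2.5) with the means $\theta(\bar a_k)$. Then $v:=\sum_kv_k\le l/c$, and
$$cV\le\sum_{k\le l}\big(1-\theta(\bar a_k)+\sqrt v\big)+(c-l)\Big(1+\frac v2\Big).$$
Hence $c(1-V)\ge H(\alpha)-l^{3/2}/\sqrt c$. On the other hand, the sum in (4.6) is at most $\sum_kh(a_k)\le H(\alpha)$. Both claims follow.

(ii) Here $\omega\to1$. For the given class, (4.5) yields first $\limsup b_k\le e^{\bar a}-1$ and then
$$\limsup\frac\beta c\le\frac{(e^{\bar a}-1)(1-e^{-\bar a})}{\theta(\bar a)^2}=\frac1{2h'(\bar a)}<1.$$
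If a served class had $a_j\to0$ along a subsequence, then (4.5) would give $b_j\to0$ and $\beta/c\ge\omega/(1+b_j)\to1$. This is a contradiction. □

**Theorem 5.1.** *Fix $\alpha\notin\{\log\varphi,2\log\varphi\}$. For all sufficiently large $c$ and every $\Sigma\in\mathscr M(c,\alpha)$, the number $N(\Sigma)$ equals the number of positive entries of some solution of (5.1). For every fixed $\alpha\neq\log\varphi$ and all sufficiently large $c$,*
$$N(\Sigma)=1\quad\text{if and only if}\quad\alpha<\log\frac{1+\sqrt5}2.$$

*Proof.* Take any sequence of minimizers with $c\to\infty$, and order the classes by decreasing $a_k$. Each term in (5.2) is at most $h(a_k)$, and $\sum_kh(a_k)\le H(\alpha)$. Thus these allocations form a maximizing sequence of (5.1), and each term in (5.2) differs from $h(a_k)$ by $o(1)$.

By Lemma 5.1(i), a subsequence converges to a solution $\bar a$ with, say, $l$ positive entries. Along this subsequence, $\theta_1\to\theta(\bar a_1)$ and eventually $N(\Sigma)\ge l$. This holds for every $\alpha$.

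If $\alpha$ is not one of the two exceptional values, then Lemmas 5.1(iii) and 5.2(ii) apply. Since $a_{l+1}\to0$, eventually $N(\Sigma)=l$. The original sequence was arbitrary, so the first claim follows. The second follows from Lemma 5.1(ii). □

The function $ah'(a)-h(a)$ increases from $0$ on $[0,\log2]$ and then decreases strictly to $-1$. Hence $h(a)/a$ has a unique maximizer $a_*$. Explicitly, $a_*=\log(1+\lambda_*)$, where $\lambda_*$ is the root in $(1,\infty)$ of
$$(1+\lambda)\log(1+\lambda)=2\lambda^2-\lambda.$$
Numerically, $a_*\approx0.800$.

**Theorem 5.2.** *If $\alpha\to\infty$ and $\alpha/c\to0$, then, uniformly over $\Sigma\in\mathscr M(c,\alpha)$,*
$$N(\Sigma)=(1+o(1))\,\frac{2\alpha}{a_*}.$$

*Proof.* Put $\kappa=h(a_*)/a_*=h'(a_*)$. Then $\kappa>1/2$, so $\log2<a_*<2\log\varphi$. Taking $\lfloor2\alpha/a_*\rfloor$ entries equal to $a_*$ shows that $H(\alpha)\ge2\kappa\alpha-1$. By (5.2),
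$$\kappa\Big(2\alpha-\sum_ka_k\Big)+\sum_k\Big(\kappa a_k-\theta_k+\frac{\theta_k^2}{2(e^{a_k}-1)}\Big)=o(\alpha),$$
and every term on the left is nonnegative.

The ratio $h(a)/a$ tends to $1/2$ at zero and to $0$ at infinity. Hence, for each $\varepsilon>0$, there is $\delta>0$ such that the $k$th term of the last sum is at least $\delta a_k$ whenever $(a_k,\theta_k)$ is farther than $\varepsilon$ from $(a_*,1)$.

Letting $\varepsilon\to0$ slowly, we obtain a set of $(1+o(1))2\alpha/a_*$ classes on which $(a_k,\theta_k)\to(a_*,1)$ uniformly. The remaining classes have $\sum a_k=o(\alpha)$. By Lemma 5.2(ii), only $o(\alpha)$ of them are served. □

We can now bound the number of served classes for all values of the parameters.

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $c\ge2$, $\alpha>0$ and $\Sigma\in\mathscr M(c,\alpha)$,*
$$\max\big\{1,\ c(1-e^{-\alpha/c})\big\}\le N(\Sigma)\le\min\{c,\ 1+C\alpha\}.$$
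*In particular, $N(\Sigma)=1$ for every $c\ge2$ when $\alpha<1/C$.*

*Proof.* If class $j$ is unserved, then $Z_j=0$ and $\|Z-e_j\|\ge1$. Thus (2.4) gives $V\ge1-N(\Sigma)/c$, and the lower bound follows from (2.6).

Suppose that no constant $C$ works. Then there is a sequence along which $N(\Sigma)\ge2$ and $(N(\Sigma)-1)/\alpha\to\infty$. Since $N(\Sigma)\le c$, we have $\alpha/c\to0$. By Theorem 5.2, $\alpha$ is bounded.

The two smallest positive values $a_k$ are at most $2\alpha/(N(\Sigma)-1)$, so both tend to zero. This contradicts Proposition 4.2. □

Combining these theorems with Proposition 3.1 gives the following statement about the original model.

**Corollary 5.1.** *Assume (2.2), and let $\overline W$ be any solution of (2.1) with $p=1$. Order its columns by decreasing norm.*

(i) *$\|\overline w_{(j)}\|\to0$ in probability for every $j>1+C\alpha$.*

(ii) *If $\alpha<1/C$, or if $\alpha<\log\varphi$ and $c$ is sufficiently large, then $\|\overline w_{(2)}\|\to0$ in probability, while $\|\overline w_{(1)}\|$ is bounded away from zero with high probability.*

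*For $p=2$, in contrast, $\|\overline w_j\|^2\to(1-e^{-2\alpha/c})/c$ in probability for every $j$.*

**Remark 5.1.** By [3, Theorem 3.1], every solution of the penalized problem in [3] solves (2.1) once the penalty parameter exceeds $m\max_{i,j}|x_{ij}|-\gamma$. Parts (i) and (ii) therefore apply to those solutions too.

**Remark 5.2.** The shape of $h$ explains the difference between the two losses. For the squared loss, the corresponding gain is $1-e^{-a}$, which is concave, so the budget is shared equally. For the $\ell_{2,1}$-loss, raising a class's own score pays at a constant rate until that score reaches one. The gain is then initially convex, which favors fitting a few classes well and leaving the others unfitted.

## 6. CONCLUSIONS

We showed that, on balanced Gaussian noise, the $\ell_{2,1}$-loss with a row sparsity constraint also produces column sparsity. The number of classes served is of order $\min\{c,1+K\log(n/K)/m\}$, although $K$ is much larger than $c$. For many classes we found the threshold at which a second class appears and the sharp growth rate of the count. The squared loss serves all classes equally.

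The results concern global solutions without a bias term, and the constant $C$ comes from a compactness argument and is not explicit. It remains open to find the best value of $C$, to determine the exact fraction of served classes when $\alpha$ is proportional to $c$, and to treat features that carry information about the labels.

## REFERENCES

[1] F. Nie, H. Huang, X. Cai, C. Ding, Efficient and robust feature selection via joint $\ell_{2,1}$-norms minimization, Adv. Neural Inf. Process. Syst. 23 (2010), 1813-1821.

[2] X. Cai, F. Nie, H. Huang, Exact top-k feature selection via $\ell_{2,0}$-norm constraint, Proc. IJCAI, pp. 1240-1246, 2013.

[3] N.T. An, P.D. Dong, X. Qin, Robust feature selection via nonconvex sparsity-based methods, J. Nonlinear Var. Anal. 5 (2021), 59-77.

[4] T. Amir, R. Basri, B. Nadler, The trimmed lasso: Sparse recovery guarantees and practical optimization by the generalized soft-min penalty, SIAM J. Math. Data Sci. 3 (2021), 900-929.

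[5] S. Yagishita, J. Gotoh, Exact penalization at d-stationary points of cardinality- or rank-constrained problem, arXiv:2209.02315.

[6] J. Fan, W.-X. Zhou, Guarding against spurious discoveries in high dimensions, J. Mach. Learn. Res. 17 (2016), Paper 203.

[7] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: Computationally efficient encoding and decoding, IEEE Trans. Inform. Theory 60 (2014), 3265-3278.

[8] P.J. Bickel, G. Kur, B. Nadler, Projection pursuit in high dimensions, Proc. Natl. Acad. Sci. USA 115 (2018), 9151-9156.

[9] A. Montanari, K. Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, arXiv:2406.02970.

[10] B. Huang, M. Sellke, N. Sun, Algorithmic threshold for high-dimensional projection pursuit I: general theory, arXiv:2608.29416.

[11] C. Fang, H. He, Q. Long, W.J. Su, Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training, Proc. Natl. Acad. Sci. USA 118 (2021), e2103091118.

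[12] M. Chlon, L. Chlon, Symmetry breaking is the price of finite capacity, arXiv:2610.36138.

[13] A. Dembo, I. Kontoyiannis, Source coding, large deviations, and approximate pattern matching, IEEE Trans. Inform. Theory 48 (2002), 1590-1615.

[14] T.M. Cover, J.A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[15] M. Boué, P. Dupuis, A variational representation for certain functionals of Brownian motion, Ann. Probab. 26 (1998), 1641-1659.

[16] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, pp. 317-366, North-Holland, 2001.

[17] Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127-152.

[18] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973), 335-343.

[19] D.F. Andrews, C.L. Mallows, Scale mixtures of normal distributions, J. Roy. Statist. Soc. Ser. B 36 (1974), 99-102.

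[20] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976), 366-389.
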